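# Optimal sparsification of a symmetric nonnegative tensor at its largest eigenvalue

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Fix an order $m\geqslant3$. It is shown that, for every $\varepsilon\in(0,1)$, the entries of an $n$-dimensional symmetric nonnegative tensor can be reweighted so that only $O(n/\varepsilon^m)$ of them remain nonzero and the following hold: (i) the largest eigenvalue $\rho$ and its nonnegative eigenvectors are unchanged; (ii) at every nonnegative vector, the optimality gap in the variational problem for $\rho$ is preserved within a factor $1\pm\varepsilon$; and (iii) the tensor changes by at most $\varepsilon\rho$ as a multilinear form on $\ell_m$. The implied constant depends only on $m$. The number of entries is optimal up to this constant when $\varepsilon$ is small and $n\geqslant\varepsilon^{-m}$. The existence proof does not give an efficient algorithm. However, given a vector attaining the minimax formula for $\rho$, a randomized algorithm achieves (i)–(iii) with $O(n\varepsilon^{-m}\log^3n)$ entries, in an expected polynomial number of arithmetic operations.

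KEY WORDS: eigenvalue; symmetric tensor; sparsification; hypergraph; Gaussian measure

## 1. INTRODUCTION

Let $\mathcal A=(a_{i_1\ldots i_m})$ be a real tensor of order $m$ and dimension $n$. It is *symmetric* if permuting the indices does not change an entry, and *nonnegative* if all its entries are nonnegative. Write

$$\mathcal Ax^m=\sum_{i_1,\ldots,i_m}a_{i_1\ldots i_m}x_{i_1}\cdots x_{i_m},\qquad (\mathcal Ax^{m-1})_i=\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.$$

**Definition 1.1** ([1, 2]). A number $\lambda$ is an eigenvalue of $\mathcal A$, with eigenvector $x\ne0$, if $(\mathcal Ax^{m-1})_i=\lambda x_i^{m-1}$ for all $i$. The largest modulus of an eigenvalue is denoted by $\rho(\mathcal A)$.

The Perron–Frobenius theory of nonnegative tensors was developed in [3, 4]. In the symmetric case, Zhou, Qi and Wu [5] proved that the minimax formula for $\rho(\mathcal A)$ is attained without any irreducibility assumption. They also showed that $\rho(\mathcal A)$ is the maximum of $\mathcal Ax^m$ over nonnegative $x$ with $\|x\|_m=1$, and that this problem becomes convex in the variables $x_i^m$. Its polynomial-time solvability in the Turing model is proved in [6]. The problem has only $n$ variables, but it may have on the order of $n^m$ terms. We ask how many terms are needed to retain its solution, and also to retain, up to a small relative error, the amount by which every other feasible point falls short.

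For matrices, $O(n/\varepsilon^2)$ terms suffice. This follows from the theorem of Batson, Spielman and Srivastava [7] in its degree-preserving form [8, 9]. For higher orders, the sampling methods of [10, 11] control an additive error in the Euclidean spectral norm, with a number of entries that is in general superlinear in $n$. Spectral sparsification of hypergraphs [12–14] preserves the degree-two energy $\sum_ew_e\max_{i,j\in e}(x_i-x_j)^2$, using $O(\varepsilon^{-2}n\log n)$ edges in fixed order. It does not preserve the degree-$m$ form of the tensor to that accuracy. Recently, linear-size sparsifiers were obtained for $\ell_1$ subspaces by Reis and Rothvoss [15], and for Cayley graphs of finite abelian groups by Basu, Kothari, Meka and Tudose [16].

In this paper, we determine the answer for every fixed $m\geqslant3$. We show that there is a symmetric nonnegative tensor $\mathcal B$, supported on $O(n/\varepsilon^m)$ of the nonzero entries of $\mathcal A$, such that $\rho(\mathcal B)=\rho(\mathcal A)=\rho$ and

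$$(1-\varepsilon)\bigl(\rho\|x\|_m^m-\mathcal Ax^m\bigr)\leqslant\rho\|x\|_m^m-\mathcal Bx^m\leqslant(1+\varepsilon)\bigl(\rho\|x\|_m^m-\mathcal Ax^m\bigr)\quad\text{for all }x\geqslant0.\tag{1.1}$$

We also show that $\Omega(n/\varepsilon^m)$ entries can be necessary when $\varepsilon$ is small and $n\geqslant\varepsilon^{-m}$. Thus the dependence on $n$ is the same as for matrices, while the exponent of $1/\varepsilon$ is the order of the tensor.

Section 2 collects the results that we use. Section 3 proves a reweighting theorem for integer vectors. There we follow the scheme of [15], which passes from a one-sided measure bound to a partial coloring, and we take from [16] the idea of maximizing a random function with a group symmetry. Here the group is a torus, and the function is quadratic in the random coefficients. This gives a bilinear estimate, which is what yields the sharp exponent. Section 4 proves the upper and lower bounds for tensors, and Section 5 gives the algorithm.

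Throughout, $m\geqslant3$ is fixed, $[n]=\{1,\ldots,n\}$, and $P_n$ is the nonnegative orthant. The letters $c,C$ denote positive constants that depend only on $m$, unless stated otherwise. We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $S^+$ for the pseudoinverse. Products of vectors are taken coordinatewise.

## 2. PRELIMINARIES

### 2.1. Symmetric nonnegative tensors

**Theorem 2.1** ([5, Theorems 3.3, 3.4 and 3.6]). *Let $\mathcal A$ be symmetric and nonnegative.*

*(i) $\rho(\mathcal A)=\max\{\mathcal Ax^m:x\in P_n,\ \|x\|_m=1\}$, and the maximizers are the normalized nonnegative eigenvectors for $\rho(\mathcal A)$.*

*(ii) There is $u>0$ with $(\mathcal Au^{m-1})_i\leqslant\rho(\mathcal A)u_i^{m-1}$ for all $i$.*

*(iii) $\mathcal A$ is weakly irreducible if and only if $\rho(\mathcal A)$ has a positive eigenvector that is unique up to scaling.*

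We call a vector $u$ as in (ii) a *minimax vector*.

Collecting equal monomials, write $\mathcal Ax^m=\sum_{e\in E}c_ex_{e_1}\cdots x_{e_m}$, where $c_e>0$ and $E$ is a set of nondecreasing $m$-tuples. Each monomial accounts for at most $m!$ entries. For any $u>0$, put

$$\lambda_i=\frac{(\mathcal Au^{m-1})_i}{u_i^{m-1}},\qquad L_{\mathcal A,u}(x)=\sum_i\lambda_ix_i^m-\mathcal Ax^m,\qquad w_e=c_eu_{e_1}\cdots u_{e_m}.\tag{2.2}$$

Computing $u_i\,\partial_i(\mathcal Au^m)$ in two ways gives

$$\sum_{l=1}^m\ \sum_{e:\,e_l=i}w_e=m\lambda_iu_i^m.\tag{2.3}$$

For $f\in\mathbb R^n$, let

$$\mathscr E(f)=\sum_ew_e\sum_{l<l'}(f_{e_l}-f_{e_{l'}})^2.$$

**Lemma 2.1.** *For $x\in P_n$ and $z_i=x_i^{m/2}$, we have $\mathscr E(z)\leqslant m(m-1)L_{\mathcal A,u}(ux)$.*

*Proof.* By (2.3), $L_{\mathcal A,u}(ux)=\sum_ew_e\bigl(\frac1m\sum_lx_{e_l}^m-\prod_lx_{e_l}\bigr)$. The arithmetic–geometric mean inequality gives $2\sum_{l<l'}z_{e_l}z_{e_{l'}}\geqslant m(m-1)\prod_lx_{e_l}$. Expanding the squares in $\mathscr E(z)$ proves the claim term by term. (This is Kober's inequality [17].) □

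### 2.2. Gaussian measure

Let $\gamma$ denote standard Gaussian measure on a Euclidean space, and $\gamma_H$ that on a subspace $H$. We identify $\mathbb C^N$ with $\mathbb R^{2N}$. By Prékopa's theorem [18], if $K$ is a convex set of pairs $(\beta,y)$, then $\gamma\{y:(\beta,y)\in K\}$ is a log-concave function of $\beta$. We use the following case of a partial coloring theorem.

**Theorem 2.2** ([19, Theorem 6]). *For every $a>0$ there is $C_a$ with the following property. Let $K\subset\mathbb R^h$ be convex and symmetric about the origin, with $\gamma(K)\geqslant\exp(-ah)$, and let $H$ be a subspace of dimension at least $h/4$. Then some point of $C_aK\cap H\cap[-1,1]^h$ has at least $h/8$ coordinates equal to $\pm1$.*

The next lemma is a Gaussian form of an argument of Milman and Pajor [20].

**Lemma 2.2.** *Let $K$ be closed and convex, with $\gamma(K)\geqslant\exp(-k)$. There is a point $b$ with $|b|^2\leqslant2k$ such that*

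$$\gamma\{Z:\ b+Z/\sqrt2\in K,\ b-Z/\sqrt2\in K\}\geqslant\exp(-2k).$$

*Proof.* Let $X,X'$ be independent standard Gaussian vectors, and let $b=\mathbb E[X\mid X\in K]$. By Jensen's inequality,

$$\exp|b|^2\leqslant\mathbb E[\exp\langle b,X\rangle\mid X\in K]\leqslant\exp(k+|b|^2/2).$$

Hence $|b|^2\leqslant2k$.

The vectors $U=(X+X')/2$ and $V=(X-X')/2$ are independent, and $\sqrt2V$ is standard Gaussian. The function $F(u)=\mathbb P(u+V\in K,\ u-V\in K)$ is log-concave. Given $X,X'\in K$, the law $\nu$ of $U$ has mean $b$ and has density $F/\gamma(K)^2$ with respect to the unconditioned law. Jensen's inequality and the nonnegativity of relative entropy give $\log F(b)\geqslant\int\log F\,d\nu\geqslant2\log\gamma(K)$. □

## 3. REWEIGHTING INTEGER VECTORS

In this section, $E$ is any finite set, $w_e>0$ are weights, and $\alpha_e\in\mathbb Z^D$ are nonzero vectors with $|\alpha_e|^2\leqslant m$. For $v,\theta\in\mathbb R^D$, write

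$$v(e)=\langle\alpha_e,v\rangle,\qquad\|v\|_w^2=\sum_ew_ev(e)^2,\qquad\chi_e(\theta)=\exp(\mathrm i\theta(e)).$$

**Definition 3.1.** Weights $w'\geqslant0$ are an *$\eta$-approximation* of $w$ if $s=w'-w$ satisfies $\sum_es_e\alpha_e=0$ and

$$\Bigl|\sum_es_e\,v(e)\,(\chi_e(\theta)-1)\Bigr|\leqslant\eta\|v\|_w\|\theta\|_w\qquad\text{for all }v,\theta\in\mathbb R^D.\tag{3.4}$$

An $\eta$-approximation also satisfies

$$\|v\|_{w'}^2\leqslant(1+\eta)\|v\|_w^2,\qquad\Bigl|\sum_es_e(\chi_e(\theta)-1)\Bigr|\leqslant\frac\eta2\|\theta\|_w^2.\tag{3.5}$$

For the first inequality, put $\theta=tv$ in (3.4) and let $t\to0$. For the second, note that the derivative of $\sum_es_e\chi_e(t\theta)$ is $\mathrm i\sum_es_e\theta(e)(\chi_e(t\theta)-1)$, and integrate over $0\leqslant t\leqslant1$.

Our aim is an $\eta$-approximation with $O(D/\eta^2)$ nonzero weights. We first bound the supremum over $v$ by a quadratic form that does not couple weights of different sizes. Let $E_k=\{e:4^k\leqslant w_e<4^{k+1}\}$, and put $\omega_e=4^k$ on $E_k$. The proof of the next lemma combines repeated peeling, as in [21], with a determinant count, as in [22].

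**Lemma 3.1.** *Suppose $|E|\geqslant CD$, with $C$ sufficiently large. There are a set $F\subset E$ with $|F|\geqslant|E|/2$ and a matrix $Q$ indexed by $F$ such that $0\preceq Q\preceq I/24$, $\operatorname{tr}Q\leqslant CD$, $Q$ commutes with $W=\operatorname{diag}(\omega_e)_{e\in F}$, and*

$$\Bigl(\sum_{e\in F}w_eY_ev(e)\Bigr)^2\leqslant C\|v\|_w^2\,Y^TWQY\qquad(Y\in\mathbb R^F,\ v\in\mathbb R^D).\tag{3.6}$$

*Proof.* Let $M_e=\sqrt{\omega_e}\,\alpha_e\alpha_e^T$. Scan the elements in order of decreasing weight, and select $e$ unless $M_e\preceq S$, where $S$ is the sum of the matrices already selected. Suppose that $p$ elements are selected and that their vectors have rank $r$.

Consider the product $\Delta$ of the nonzero eigenvalues of $S$. A selection that does not raise the rank at least doubles $\Delta$. A selection that raises the rank multiplies $\Delta$ by $\sqrt{\omega_e}\operatorname{dist}(\alpha_e,\operatorname{range}S)^2$. The selections of the second kind form a basis, whose Gram determinant is a positive integer. Since this basis is chosen greedily, it has the largest product $\Pi$ of the numbers $\sqrt{\omega_e}$ among all bases of selected vectors. The Cauchy–Binet formula and Hadamard's inequality give

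$$2^{p-r}\Pi\leqslant\Delta\leqslant\binom prm^r\Pi.$$

Hence $2^{p/r-1}\leqslant3mp/r$, and $p\leqslant\kappa D$ for some $\kappa=\kappa(m)$.

Perform $h=\lfloor|E|/(2\kappa D)\rfloor$ such scans, removing the selected elements after each. Let $F$ be the remaining set. Every $e\in F\cap E_k$ was rejected $h$ times, so

$$hM_e\preceq S_k:=\sum_{j\geqslant k}\sum_{f\in E_j}M_f.$$

Let $Q^0$ be block diagonal, with blocks $Q^0_k=(2^k\alpha_e^TS_k^+\alpha_f)_{e,f\in F\cap E_k}$. Then $0\preceq Q^0\preceq I$ and $\operatorname{tr}Q^0\leqslant|E|/h\leqslant CD$. If $Y^{(k)}$ is the restriction of $Y$ to $F\cap E_k$, the Cauchy–Schwarz inequality gives

$$\Bigl|\sum_{e\in F\cap E_k}4^kY_ev(e)\Bigr|\leqslant(2^kv^TS_kv)^{1/2}\bigl(4^k\langle Y^{(k)},Q_k^0Y^{(k)}\rangle\bigr)^{1/2}.$$

Since $\sum_k2^kv^TS_kv\leqslant2\|v\|_w^2$, we obtain $(\sum_F\omega_eY_ev(e))^2\leqslant2\|v\|_w^2Y^TWQ^0Y$. Now take $Q=RQ^0R/384$, where $R=\operatorname{diag}(w_e/\omega_e)\preceq4I$. □

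For the next two lemmas, fix $F,Q,W$ as above. Put $N=|F|$ and $d=\max(D,\operatorname{tr}Q)$, and assume $d\leqslant N$. All sums over $e$ in these lemmas run over $F$. For $y\in\mathbb C^F$, define

$$q(Y)=Y^TWQY,\qquad Y(y,\theta)=\operatorname{Im}\bigl(y(\chi(\theta)-1)\bigr).$$

For $\beta\in\mathbb R^F$ with $\beta\geqslant0$, let $K_\beta$ be the set of $y\in\mathbb C^F$ such that

$$\tfrac12q(Y(y,\theta))+\tfrac12q(Y(y,-\theta))\leqslant\sum_e\omega_e\beta_e(1-\cos\theta(e))\qquad\text{for all }\theta.\tag{3.7}$$

This condition is even in $y$ and jointly convex in $(\beta,y)$.

**Lemma 3.2.** *There is $C_0=C_0(m)$ such that, for every $t\in(0,1]^F$, some $\beta\geqslant0$ satisfies*

$$\sum_e\beta_e/t_e\leqslant C_0d,\qquad\gamma(K_\beta)\geqslant\exp(-C_0N)\prod_et_e^2.$$

*Proof.* Let $r$ be the rank of $(\alpha_e)_{e\in F}$. Retaining $r$ suitable coordinates does not change the set of vectors $(\theta(e))_{e\in F}$. We may therefore assume that the $\alpha_e$ lie in $\mathbb Z^r$ and span $\mathbb R^r$.

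*Step 1: a function to maximize.* Let $\mu=\sqrt{d/N}$. On $\Omega=\mathbb C^F\times\mathbb C^F\times\mathbb R^F$, define

$$J(z,z',g)=\tfrac12q(X)+\langle WQ^{1/2}g,X\rangle+\mu\operatorname{Re}\sum_e\omega_et_ez'_e,\qquad X=t\operatorname{Im}z.$$

The maps $R_\theta(z,z',g)=(z\chi(\theta),z'\chi(\theta),g)$ form a group of orthogonal transformations, and they are $2\pi$-periodic in each coordinate of $\theta$. Let $M$ be the set of points that maximize $J$ on their orbit. It is closed and meets every orbit. Put

$$\zeta=g+Q^{1/2}X,\qquad\xi=Q^{1/2}\zeta,\qquad T_e=t_e(\mu z'_e-\mathrm i\xi_ez_e).$$

Since $WQ$ is symmetric, expanding the quadratic form gives

$$J\circ R_\theta-J=\tfrac12q(Y(tz,\theta))-\operatorname{Re}\sum_e\omega_eT_e(1-\chi_e(\theta)).\tag{3.8}$$

The gradient of (3.8) at $\theta=0$ is

$$G=-\sum_e\omega_e(\operatorname{Im}T_e)\alpha_e.$$

Its Hessian $\mathsf H$ at $\theta=0$ is a positive semidefinite matrix minus

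$$P=\sum_e\omega_e(\operatorname{Re}T_e)\alpha_e\alpha_e^T.$$

On $M$ we thus have $G=0$ and $0\preceq-\mathsf H\preceq P$. In particular, $|\det\mathsf H|\leqslant|\det P|$ on $M$.

For a fixed vector $\xi$, let $\mathcal C_\xi$ be the set of $(z,z')$ for which the right side of (3.8) is nonpositive for all $\theta$. It is a closed convex subset of the linear space $H_\xi=\{(z,z'):G=0\}$. A point of $\Omega$ lies in $M$ exactly when $(z,z')\in\mathcal C_\xi$ for its own value of $\xi$.

*Step 2: some $\mathcal C_\xi$ has large measure.* We use a change of variables of Kac–Rice type [23]. Choose $r$ indices $e$ whose vectors form a basis. Let $h$ consist of the corresponding coordinates of $\operatorname{Im}z'$, and let $p$ consist of all other real coordinates of $\Omega$. The matrix $\partial_hG$ is constant and invertible, so $\{G=0\}$ is a smooth graph $h=h(p)$.

The map $(\theta,p)\mapsto R_\theta(p,h(p))$ has absolute Jacobian determinant $|\det\mathsf H|/|\det\partial_hG|$. Indeed, by orthogonality and the group law it suffices to check this at $\theta=0$. There, composing with $(p,h)\mapsto(p,G)$ gives a block triangular derivative with diagonal blocks $I$ and $\mathsf H$.

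This map sends $[0,2\pi]^r\times\{p:(p,h(p))\in M\}$ onto $\Omega$. If $\varphi$ is the standard Gaussian density on $\Omega$, the area formula gives

$$1\leqslant(2\pi)^r\int\bigl(\mathbf 1_M\,|\det P|\,\varphi\bigr)(p,h(p))\,\frac{dp}{|\det\partial_hG|}.\tag{3.9}$$

Replace the variable $g$ by $\zeta$. This substitution has Jacobian one, and the Gaussian density at $g$ equals that at $\zeta$ multiplied by

$$\Lambda=\exp\bigl(\langle\zeta,Q^{1/2}X\rangle-\tfrac12X^TQX\bigr).$$

For fixed $\zeta$ and standard Gaussian $(z,z')$, the vector $G$ is centered Gaussian with covariance

$$\Sigma_\xi=\sum_e\sigma_e^2\alpha_e\alpha_e^T,\qquad\sigma_e^2=\omega_e^2t_e^2(\mu^2+\xi_e^2).$$

Its density at zero is $(2\pi)^{-r/2}(\det\Sigma_\xi)^{-1/2}$. Therefore (3.9) reads

$$1\leqslant(2\pi)^{r/2}\,\mathbb E\Bigl[\Lambda\,\frac{|\det P|}{\sqrt{\det\Sigma_\xi}}\,\mathbf 1_{\mathcal C_\xi}(z,z')\Bigr],\tag{3.10}$$

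where $\zeta$ is standard Gaussian and, given $\zeta$, the pair $(z,z')$ has law $\gamma_{H_\xi}$.

For fixed $\xi$, the equation $G=0$ involves only $\operatorname{Re}z$ and $\operatorname{Im}z'$. Hence, in (3.10), $(\operatorname{Im}z,\operatorname{Re}z')$ is standard Gaussian and independent of $\zeta$. Given $\zeta$, the coefficients $\omega_e\operatorname{Re}T_e$ are independent and centered, with variances $\sigma_e^2$. For $|S|=r$, put $\Delta_S=\det(\alpha_e)_{e\in S}$, so that $\Delta_S^2\leqslant m^r$. By the Cauchy–Binet formula,

$$\mathbb E[(\det P)^2\mid\zeta]=\sum_S\Delta_S^4\prod_{e\in S}\sigma_e^2\leqslant m^r\det\Sigma_\xi.$$

Also, since $Q\preceq I/24$ and $t_e\leqslant1$,

$$\mathbb E\Lambda^4=\mathbb E\exp(6X^TQX)\leqslant\exp(12d).$$

Hölder's inequality in (3.10), with exponents $4,2,4$, now gives $\mathbb E\,\gamma_{H_\xi}(\mathcal C_\xi)\geqslant\exp(-C_1d)$. On the other hand, $\mathbb E\exp|\xi|^2\leqslant\exp(2d)$, so the event $|\xi|^2>(C_1+3)d$ has probability at most $\exp(-(C_1+1)d)$. We can therefore fix $\xi$ with

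$$|\xi|^2\leqslant Cd,\qquad\gamma_{H_\xi}(\mathcal C_\xi)\geqslant\exp(-Cd).$$

*Step 3: symmetrization.* Apply Lemma 2.2 in $H_\xi$. It gives $(b,b')$ with $|b|^2+|b'|^2\leqslant Cd$ such that both points $(b,b')\pm(z,z')/\sqrt2$ lie in $\mathcal C_\xi$ with $\gamma_{H_\xi}$-probability at least $\exp(-Cd)$. When this happens, adding the two defining inequalities gives

$$q(Y(tz,\theta))\leqslant4\operatorname{Re}\sum_e\omega_et_e(\mu b'_e-\mathrm i\xi_eb_e)(1-\chi_e(\theta)).$$

Averaging over $\theta$ and $-\theta$ shows that $tz\in K_\beta$, where

$$\beta_e=4t_e(\mu|b'_e|+|\xi_e||b_e|).$$

By the Cauchy–Schwarz inequality, $\sum_e\beta_e/t_e\leqslant Cd$.

It remains to pass from $\gamma_{H_\xi}$ to $\gamma$. Given $z$, the Gaussian vector $G$ has covariance $\Sigma_0$. By Bayes' formula, the law of $z$ given $G=0$ has density, with respect to $\gamma$, at most

$$\Bigl(\frac{\det\Sigma_\xi}{\det\Sigma_0}\Bigr)^{1/2}\leqslant\prod_e(1+\xi_e^2/\mu^2)^{1/2}\leqslant\exp(CN).$$

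The first inequality again follows from the Cauchy–Binet formula. Thus $\gamma\{z:tz\in K_\beta\}\geqslant\exp(-CN)$. The map $z\mapsto tz$ has real determinant $\prod_et_e^2$ and does not increase norms, and the lemma follows. □

**Lemma 3.3.** *If $\beta_e=2C_0d/N$ for all $e$, then $\gamma(K_\beta)\geqslant\exp(-(C_0+2)N)$.*

*Proof.* Let $\mathscr B$ be the set of $\beta\geqslant0$ for which this measure bound holds. It is nonempty by Lemma 3.2, convex by Prékopa's theorem, and stable under increasing coordinates. If the claim fails, $\mathscr B$ is disjoint from the open convex set $\{\beta:\max_e\beta_e<2C_0d/N\}$. By separation, there is a probability vector $p$ with $\langle p,\beta\rangle\geqslant2C_0d/N$ on $\mathscr B$.

Apply Lemma 3.2 with $t_e=1/(1+Np_e)$. Since $\prod_et_e^2\geqslant\exp(-2N)$, the resulting $\beta$ lies in $\mathscr B$. Since $p_et_e\leqslant1/N$, it satisfies $\langle p,\beta\rangle\leqslant C_0d/N$. This is a contradiction. □

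**Theorem 3.1.** *For every $\eta\in(0,1)$, the weights $w$ have an $\eta$-approximation with at most $CD/\eta^2$ nonzero coordinates.*

*Proof.* Suppose $|E|\geqslant CD$ with $C$ large, and take $F$ from Lemma 3.1. Apply Theorem 2.2 to the set of Lemma 3.3 and to the subspace

$$\Bigl\{(1+\mathrm i)y:\ y\in\mathbb R^F,\ \sum_{e\in F}y_ew_e\alpha_e=0\Bigr\},$$

whose dimension is at least $|F|-D\geqslant|F|/2$. After a change of sign if necessary, we obtain $y\in[-1,1]^F$ with at least $|F|/16$ coordinates equal to $-1$. By (3.7) and the parallelogram identity,

$$q\bigl((y_e\sin\theta(e))_e\bigr)+q\bigl((y_e(1-\cos\theta(e)))_e\bigr)\leqslant C\frac D{|E|}\|\theta\|_w^2.$$

Extend $y$ by zero to $E$. By (3.6), $w(1+y)$ is a $C\sqrt{D/|E|}$-approximation of $w$, and its support has size at most $31|E|/32$.

Repeat this step on the current support until its size is at most $N_*=C'D/\eta^2$. The sizes decrease geometrically, so the successive errors $\delta_j$ have sum at most $C\sqrt{D/N_*}$. By the first inequality in (3.5), the total error in (3.4) is at most

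$$\sum_j\delta_j\prod_{i<j}(1+\delta_i)\leqslant\exp\Bigl(\sum_j\delta_j\Bigr)-1.$$

This is at most $\eta$ when $C'$ is large. □

## 4. SPARSIFICATION OF SYMMETRIC NONNEGATIVE TENSORS

We return to the notation of Section 2.1. Let $D=mn$, and let $\alpha_e\in\{0,1\}^{[m]\times[n]}$ have its ones at the positions $(l,e_l)$. Fix an $\eta$-approximation $w'$ of $w$, with $\eta\in(0,1)$, and put $s=w'-w$. Then

$$\sum_es_ef_{e_l}=0\qquad(f\in\mathbb R^n,\ l\in[m]).\tag{4.11}$$

Each function $e\mapsto f_{e_l}$ has the form $\theta(e)$. So does each difference $f_{e_l}-f_{e_{l'}}$, and for a difference we have $\|\theta\|_w^2\leqslant\mathscr E(f)$.

### 4.1. The upper bound

We first pass from exponentials to smooth functions.

**Lemma 4.1.** *Let $\Gamma\in C^{p+3}(\mathbb R^p)$ and $R>0$. Suppose that $\tau_e=(\theta^1(e),\ldots,\theta^p(e))\in[-R,R]^p$ for all $e$, and put $S^2=\sum_j\|\theta^j\|_w^2$. Then, for all $v$,*

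$$\Bigl|\sum_es_e\Gamma(\tau_e)\Bigr|\leqslant C_{\Gamma,R}\,\eta S^2,\qquad\Bigl|\sum_es_ev(e)\Gamma(\tau_e)\Bigr|\leqslant C_{\Gamma,R}\,\eta\|v\|_wS.$$

*Proof.* We may assume that $\Gamma$ has compact support. Then

$$\Gamma(\tau)-\Gamma(0)=\int\widehat\Gamma(\nu)\bigl(\exp(\mathrm i\langle\nu,\tau\rangle)-1\bigr)\,d\nu,$$

with $|\widehat\Gamma(\nu)|=O((1+|\nu|)^{-p-3})$. By (4.11), the constant $\Gamma(0)$ contributes to neither sum. Apply (3.5) and (3.4) to $\theta=\sum_j\nu_j\theta^j$, for which $\|\theta\|_w\leqslant|\nu|S$, and integrate. □

The next lemma allows a function to depend on the values themselves, although the error involves only their differences.

**Lemma 4.2.** *Let $\Phi\in C^\infty(\mathbb R^m)$, and let $I$ be a compact interval. For all $f\in I^n$,*

$$\Bigl|\sum_es_e\Phi(f_{e_1},\ldots,f_{e_m})\Bigr|\leqslant C_{\Phi,I}\,\eta\,\mathscr E(f).$$

*Proof.* Call a function of $t\in I^m$ *admissible* if it satisfies such a bound, with a constant independent of $n,w,w',\eta$ and $f$. Admissible functions form a vector space. By (4.11), every function of $t_1$ alone is admissible. By Lemma 4.1, so is every $C^{p+3}$ function of $p$ differences $g(t_l)-g(t_1)$ with smooth functions $g$.

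Use the coordinates $t_1$ and $\delta_l=t_l-t_1$, $2\leqslant l\leqslant m$. Subtracting $\Phi(t_1,\ldots,t_1)$, we may assume that $\Phi$ vanishes at $\delta=0$. Suppose that its Taylor expansion in $\delta$ begins in degree $k\geqslant1$, and let $g(t_1)\delta_{l_1}\cdots\delta_{l_k}$ be a leading term. If $G'=g$, the admissible function

$$(G(t_{l_1})-G(t_1))\,\delta_{l_2}\cdots\delta_{l_k}$$

equals this term up to terms of higher degree. After finitely many such subtractions, we may assume that the expansion begins in degree at least $k=6m+5$. After multiplication by a cutoff, we may also assume that $\Phi$ has compact support.

For $\delta,\delta'\in\mathbb R^{m-1}$ with $\delta\ne0$, define

$$T=\frac{\sum_l\delta_l(\delta'_l-\delta_l^2)}{2|\delta|^2},\qquad\Gamma(\delta,\delta')=\Phi(T,T+\delta_2,\ldots,T+\delta_m),$$

and put $\Gamma(0,\delta')=0$. On bounded sets, the derivatives of $T$ of order $j$ are $O(|\delta|^{-1-j})$. Those of $\Phi$ of order $j\leqslant k$ are $O(|\delta|^{k-j})$, uniformly in $T$. By the chain rule, the derivatives of $\Gamma$ of order $j$ are $O(|\delta|^{k-3j})$. For $j\leqslant2m+1$ this is $O(|\delta|^2)$, so $\Gamma\in C^{2m+1}(\mathbb R^{2m-2})$.

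If $\delta_l=t_l-t_1$ and $\delta'_l=t_l^2-t_1^2$, then $T=t_1$ whenever $\delta\neq0$. Hence $\Phi(t)=\Gamma(\delta,\delta')$ for all $t$, and $\Phi$ is admissible. □

We now remove the restriction to a bounded interval by a dyadic truncation, of the kind used in capacitary inequalities [24].

**Lemma 4.3.** *For $x\in P_n$ and $z_i=x_i^{m/2}$,*

$$\Bigl|\sum_es_e\prod_lx_{e_l}\Bigr|\leqslant C\eta^{2/m}\mathscr E(z).\tag{4.12}$$

*For $x^1,\ldots,x^m\in\mathbb C^n$,*

$$\Bigl|\sum_es_e\prod_lx^l_{e_l}\Bigr|\leqslant C\eta^{2/m}\sum_ew_e\sum_l|x^l_{e_l}|^m.\tag{4.13}$$

*Proof.* Fix a smooth function $b\geqslant0$, supported in $[1/2,2]$, such that the functions $b_k(t)=b(2^{-k}t)$ satisfy $\sum_{k\in\mathbb Z}2^kb_k(t)=t$ for $t\geqslant0$. The sum in (4.12) equals

$$\sum_{\mathbf k\in\mathbb Z^m}2^{k_1+\cdots+k_m}S_{\mathbf k},\qquad S_{\mathbf k}=\sum_es_e\prod_lb_{k_l}(x_{e_l}).$$

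For a tuple $\mathbf k$, put $K=\max_lk_l$, $j_l=K-k_l$, and $j^*=\max_lj_l$.

*Step 1: energies at each scale.* Let $h_k(t)$ be the point of $[2^{-5},2^5]$ nearest to $2^{-k}t$, and let $\mathscr E_k=\mathscr E(h_k(x))$. For $0\leqslant t\leqslant t'$, the number $2^{mk/2}(h_k(t')-h_k(t))$ is at most $C$ times the length of

$$[t^{m/2},t'^{\,m/2}]\cap[2^{m(k-5)/2},2^{m(k+5)/2}].$$

These lengths have sum at most $10(t'^{\,m/2}-t^{m/2})$. Therefore

$$\sum_k2^{mk}\mathscr E_k\leqslant C\mathscr E(z).\tag{4.14}$$

*Step 2: a bound for one tuple.* We claim that

$$|S_{\mathbf k}|\leqslant C\eta\,\mathscr E_K^{1/2}\Bigl(\sum_l\mathscr E_{k_l}\Bigr)^{1/2}.\tag{4.15}$$

If $j^*\leqslant4$, then $b_{k_l}(t)=b(2^{j_l}h_K(t))$ for every $l$. Lemma 4.2, applied to one of finitely many functions, gives $|S_{\mathbf k}|\leqslant C\eta\mathscr E_K$. This implies (4.15).

Suppose $j^*\geqslant5$. Choose positions $l^+$ and $l^-$ at which $k_l$ is largest and smallest, and write $x_e^\pm=x_{e_{l^\pm}}$. Let $g(t)$ be the point of $[-4,-1]$ nearest to $\log_2h_K(t)$. Define

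$$v(e)=g(x_e^+)-g(x_e^-),\qquad\theta^l(e)=\begin{cases}b_{k_l}(x_{e_l})-b_{k_l}(x_e^+),&k_l\leqslant K-3,\\ b_{k_l}(x_{e_l})-b_{k_l}(x_e^-),&k_l\geqslant K-2.\end{cases}$$

Since $g$ and $b_k$ are Lipschitz functions of $h_K$ and $h_k$, respectively, we have $\|v\|_w^2\leqslant C\mathscr E_K$ and $\|\theta^l\|_w^2\leqslant C\mathscr E_{k_l}$.

Fix a smooth $\psi$ that vanishes on $(-\infty,2]$ and has $\psi(3)=1/3$. Then

$$\prod_lb_{k_l}(x_{e_l})=v(e)\,\psi(v(e))\prod_l\theta^l(e).$$

Indeed, if the left side is nonzero, then $v(e)=3$. If $v(e)>2$, then $x_e^+>2^{K-2}$ and $x_e^-<2^{K-3}$, so all the subtracted terms in the $\theta^l(e)$ vanish. The second inequality of Lemma 4.1 now gives (4.15).

*Step 3: summation.* By (4.15),

$$2^{k_1+\cdots+k_m}|S_{\mathbf k}|\leqslant C\eta\,2^{mj^*/2-\sum_lj_l}\sum_l2^{mk_l}\mathscr E_{k_l}.$$

Sum first over $K$, using (4.14). For a fixed value of $j^*$, the sum of $2^{-\sum_lj_l}$ over all $(j_l)$ is at most $C2^{-j^*}$. Since $m>2$, for any integer $J\geqslant4$ the tuples with $j^*\leqslant J$ contribute at most

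$$C\eta\,2^{(m/2-1)J}\mathscr E(z).$$

Suppose that $e$ has a nonzero term with $j^*>J$. Then $\min_lx_{e_l}\leqslant2^{1-J}\max_lx_{e_l}$. The terms $\prod_l2^{k_l}b_{k_l}(x_{e_l})$ are nonnegative, and their total is

$$\prod_lx_{e_l}\leqslant2^{1-J}\max_lx_{e_l}^m\leqslant C2^{-J}\sum_{l<l'}(z_{e_l}-z_{e_{l'}})^2.$$

By $|s_e|\leqslant w_e+w'_e$ and (3.5), the tuples with $j^*>J$ contribute at most $C2^{-J}\mathscr E(z)$. Taking $J=4+\lceil\frac2m\log_2\frac1\eta\rceil$ proves (4.12).

*Step 4: the multilinear bound.* Splitting real and imaginary parts into positive and negative parts, we may assume $x^l\geqslant0$. Replace $x_{e_l}$ by $x^l_{e_l}$ in $S_{\mathbf k}$. Replace $\mathscr E(z)$ by $\sum_ew_e\sum_l(x^l_{e_l})^m$, and $\mathscr E_k$ by $\sum_ew_e\sum_lb_k(x^l_{e_l})^2$.

Then (4.14) is immediate. Inequality (4.15) follows directly from Lemma 4.1, with $v(e)$ a factor having $k_l=K$ and $\Gamma$ the product of the other factors. The first part of Step 3 is unchanged. For the tuples with $j^*>J$, use $\prod_lx^l_{e_l}\leqslant2^{1-J}\sum_l(x^l_{e_l})^m$ and (4.11). This proves (4.13). □

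**Theorem 4.1.** *Let $\mathcal A$ be a symmetric nonnegative tensor of order $m\geqslant3$ and dimension $n$. Let $u>0$ and $\varepsilon\in(0,1)$, and define $\lambda_i$ by (2.2). There is a symmetric nonnegative tensor $\mathcal B$, supported on at most $Cn/\varepsilon^m$ of the nonzero entries of $\mathcal A$, such that:*

*(i) $\mathcal Bu^{m-1}=\mathcal Au^{m-1}$;*

*(ii) $(1-\varepsilon)L_{\mathcal A,u}(x)\leqslant L_{\mathcal B,u}(x)\leqslant(1+\varepsilon)L_{\mathcal A,u}(x)$ for all $x\in P_n$;*

*(iii) for all $x^1,\ldots,x^m\in\mathbb C^n$, the associated multilinear forms satisfy*

$$|(\mathcal A-\mathcal B)(x^1,\ldots,x^m)|\leqslant\varepsilon\,(\max_i\lambda_i)\prod_l\|x^l\|_m.$$

*Proof.* Apply Theorem 3.1 with $\eta=c\varepsilon^{m/2}$, where $c$ is small. Let $\mathcal B$ be the symmetric tensor with monomial coefficients $c_ew'_e/w_e$. It has the stated support, and (i) follows from (2.3) and (4.11).

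By (i),

$$L_{\mathcal A,u}(ux)-L_{\mathcal B,u}(ux)=\sum_es_e\prod_lx_{e_l}.$$

So (ii) follows from (4.12) and Lemma 2.1.

For (iii), assume $\|x^l\|_m=1$ for all $l$. The value of the multilinear form of $\mathcal B-\mathcal A$ is the average, over permutations $\pi$, of $\sum_es_e\prod_l(x^{\pi(l)}_{e_l}/u_{e_l})$. By (2.3),

$$\sum_ew_e|x^{\pi(l)}_{e_l}/u_{e_l}|^m\leqslant m\max_i\lambda_i$$

for each $l$. Now apply (4.13). □

**Theorem 4.2.** *In Theorem 4.1, let $u$ be a minimax vector, and put $\rho=\rho(\mathcal A)$. Then (1.1) holds, and $\mathcal A-\mathcal B$ has norm at most $\varepsilon\rho$ as a multilinear form on $\ell_m$. Moreover:*

*(i) $\rho(\mathcal B)=\rho$, and the two tensors have the same nonnegative eigenvectors for $\rho$;*

*(ii) $\mathcal B$ is weakly irreducible if and only if $\mathcal A$ is;*

*(iii) for every nonempty $I\subset[n]$, the principal subtensors satisfy*

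$$(1-\varepsilon)(\rho-\rho(\mathcal A_I))\leqslant\rho-\rho(\mathcal B_I)\leqslant(1+\varepsilon)(\rho-\rho(\mathcal A_I)).$$

*Proof.* We have $\lambda_i\leqslant\rho$, which gives the norm bound. Adding the nonnegative function $\sum_i(\rho-\lambda_i)x_i^m$ to both $L_{\mathcal A,u}$ and $L_{\mathcal B,u}$ gives (1.1). On the nonnegative part of the unit sphere, the two gaps in (1.1) therefore have minimum zero and the same zeros. Theorem 2.1 gives (i) and (ii). Minimizing over unit vectors supported on $I$ gives (iii). □

**Remark 1.** Property (i) of Theorem 4.1 alone can be achieved with $n$ monomials, by Carathéodory's theorem. The substance of the result is the approximation at all other vectors.

**Remark 2.** Let $\mathcal A$ be the adjacency tensor of a weighted $m$-uniform hypergraph, and let $u$ be the vector of ones. Then $L_{\mathcal A,u}$ is the form of its Laplacian tensor [25]. Theorem 4.1 gives a reweighted subhypergraph with $O(n/\varepsilon^m)$ edges, the same degrees, and the same Laplacian form on $P_n$ up to a factor $1\pm\varepsilon$.

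### 4.2. The lower bound

Inequality (1.1) implies

$$|\mathcal Ax^m-\mathcal Bx^m|\leqslant\varepsilon\rho(\mathcal A)\|x\|_m^m\qquad(x\in P_n).\tag{4.16}$$

This weaker property already requires the number of entries in Theorem 4.1, even if $\mathcal B$ may use positions at which $\mathcal A$ is zero.

**Theorem 4.3.** *Let $m\geqslant3$. There are $c,\varepsilon_0>0$, depending only on $m$, with the following property. If $0<\varepsilon\leqslant\varepsilon_0$ and $n\geqslant\varepsilon^{-m}$, there is a symmetric nonnegative $\mathcal A$ such that every symmetric nonnegative $\mathcal B$ satisfying (4.16) has at least $cn/\varepsilon^m$ nonzero entries.*

*Proof.* Put $M=\lfloor1/(50\varepsilon)\rfloor$ and $p=M^m\leqslant n$. On $P_p$, consider

$$f(x)=\frac1p\Bigl(\sum_ix_i\Bigr)\Bigl(\sum_ix_i^{m-1}\Bigr).$$

By Hölder's inequality, $f(x)\leqslant\|x\|_m^m$, with equality at the vector of ones $\mathbf1$. Let $\mathcal Ax^m$ be the sum of $\lfloor n/p\rfloor$ copies of $f$ on disjoint blocks of variables. Then $\rho(\mathcal A)=1$.

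Let $h$ be the restriction of $\mathcal Bx^m$ to one block. For each $j$, let $W_j$ be the sum of the coefficients in $h$ of the monomials $x_ix_j^{m-1}$, $i\ne j$. Let $I_j$ be the set of $i$ for which this coefficient is positive, and let $k_j=|I_j|$. Since $m\geqslant3$, the polynomial $h$ has at least $\sum_jk_j$ monomials. Write $\mathbf e_j$ for the $j$th unit vector.

First take $x=\mathbf1+(M-1)\mathbf e_j$. Then $f(x)-f(\mathbf1)\geqslant M^{m-1}$ and $\|x\|_m^m\leqslant2p$. Let $R_j$ be the sum of the coefficients of all monomials of $h$ that contain $x_j$. By (4.16),

$$M^{m-1}-3\varepsilon p\leqslant h(x)-h(\mathbf1)\leqslant h(\mathbf e_j)M^m+W_jM^{m-1}+R_jM^{m-2}.$$

Here $h(\mathbf e_j)\leqslant\varepsilon+1/p$ and $\sum_jR_j\leqslant mh(\mathbf1)\leqslant2mp$. Thus, for small $\varepsilon_0$,

$$\frac1p\sum_jW_j\geqslant1-4\varepsilon M-M^{1-m}-\frac{2m}M\geqslant\frac12.\tag{4.17}$$

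Next suppose $k_j\geqslant1$. Let $y$ equal $t=k_j^{-1/m}$ on $I_j$ and zero elsewhere, so that $\|y\|_m=1$. Then

$$W_jt\leqslant h(y+\mathbf e_j)-h(y)\leqslant\frac{1+k_jt+k_jt^{m-1}}p+3\varepsilon\leqslant\frac{3k_jt}p+3\varepsilon.$$

Since $1/t\leqslant M$, we obtain $W_j\leqslant3k_j/p+3/50$. This also holds when $k_j=0$. Together with (4.17), it gives $\sum_jk_j\geqslant p^2/7$. Summing over the blocks, we find at least $np/14$ monomials in $\mathcal Bx^m$. □

## 5. AN ALGORITHM FOR SPARSIFICATION

Theorem 3.1 gives no efficient construction, because we have no efficient membership test for $K_\beta$. However, Section 4.1 applies to any $\eta$-approximation. We now construct one by a random walk of the type introduced by Lovett and Meka [26]. Its analysis uses a chaining estimate in the manner of [27]. Assume $n\geqslant2$, and keep $D=mn$.

**Algorithm 5.1**

**Step 0.** Given $\mathcal A$, $u>0$ and $\varepsilon\in(0,1)$, compute the weights (2.2). Put $N_*=Cn\varepsilon^{-m}\log^3n$, with $C$ sufficiently large.

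**Step 1.** Let $E$ be the support of the current weights, and let $N=|E|$. If $N\leqslant N_*$, output the symmetric tensor with monomial coefficients $w_e/\prod_lu_{e_l}$ and stop. Otherwise put

$$L=\sum_ew_e\alpha_e\alpha_e^T,\qquad F=\{e\in E:w_e\alpha_e^TL^+\alpha_e\leqslant4D/N\}.$$

**Step 2.** Set $y=0$, and repeat the following $32N^2$ times.

- Let $U$ be the space of $g\in\mathbb R^E$ that vanish outside $\{e\in F:|y_e|<1\}$ and satisfy $\sum_eg_ew_e\alpha_e=0$.
- Let $g$ be the orthogonal projection onto $U$ of a uniformly random sign vector.
- Take the largest $h\in[0,1/N]$ for which both $y\pm hg$ lie in $[-1,1]^E$, and replace $y$ by $y+hg$.

**Step 3.** If fewer than $N/4$ coordinates of $y$ are $\pm1$, go to Step 2. Otherwise choose the sign of $y$ so that at least $N/8$ coordinates are $-1$, replace $w$ by $w(1+y)$, and go to Step 1.

**Theorem 5.1.** *For fixed $m\geqslant3$, Algorithm 5.1 uses an expected number of exact arithmetic operations that is polynomial in $n$. Its output has $O(n\varepsilon^{-m}\log^3n)$ nonzero entries. With probability at least $1-1/n$, the output satisfies (i)–(iii) of Theorem 4.1, and hence the conclusions of Theorem 4.2 if $u$ is a minimax vector.*

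*Proof.* We first show that Step 2 succeeds with probability at least $1/2$. The numbers $w_e\alpha_e^TL^+\alpha_e$ have sum at most $D$. So $|F|\geqslant3N/4$, and initially $\dim U\geqslant N/2$.

The step length is the same for $g$ and $-g$, so $y$ is a martingale. A step with $h<1/N$ fixes a new coordinate at $\pm1$ with conditional probability at least $1/2$. Hence the expected number of such steps is at most $2N$. Also $|g|^2\leqslant N$, and the conditional mean of $|g|^2$ is $\dim U$. If the final dimension were at least $N/4$ with probability at least $1/2$, we would have

$$\mathbb E|y|^2\geqslant N^{-2}\bigl(32N^2\cdot N/8-2N^2\bigr)>N,$$

which is impossible. When the final dimension is less than $N/4$, at least $N/4$ coordinates are $\pm1$. Since $N\leqslant n^m$, there are $O(\log n)$ successful rounds, and the operation count follows.

Next we bound the error in one round. By the symmetry of each step and $h\leqslant1/N$,

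$$\mathbb E\exp\langle a,y\rangle\leqslant\exp(16|a|^2)\qquad(a\in\mathbb R^E).\tag{5.18}$$

Put $f_e=\sqrt{w_e}(L^+)^{1/2}\alpha_e$ and $\varrho=\sqrt{4D/N}$. Then $\sum_ef_ef_e^T\preceq I$, and $|f_e|\leqslant\varrho$ on $F$. Let $\kappa(\sigma,t)=(\exp(\mathrm i\sigma t)-1)/\sigma$. The error of $w(1+y)$ in (3.4) is at most the supremum of the modulus of

$$Z(x,x',\tau)=\sum_{e\in F}y_e\langle f_e,x\rangle\,\kappa\bigl(\tau/\sqrt{w_e},\langle f_e,x'\rangle\bigr),\qquad|x|,|x'|\leqslant1,\ \tau>0.$$

Fix $\tau$, and put $\|x\|_*=\max_{e\in F}|\langle f_e,x\rangle|$. The function $\kappa(\sigma,\cdot)$ is $1$-Lipschitz and vanishes at zero. By (5.18), the real and imaginary parts of $Z$ have subgaussian increments for the pseudometric $\|x-\tilde x\|_*+\|x'-\tilde x'\|_*$.

By the dual Sudakov inequality [28] and a volume comparison, the logarithm of the number of $\|\cdot\|_*$-balls of radius $\delta$ needed to cover the Euclidean unit ball is at most

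$$\min\{C\varrho^2\delta^{-2}\log N,\ D\log(1+2\varrho/\delta)\}.$$

The integral of the square root of this bound over $0<\delta\leqslant4\varrho$ is at most $C\varrho\log^{3/2}n$, as one sees by splitting at $\varrho/\sqrt D$. The tail form of Dudley's inequality [29, Theorem 8.1.6] therefore gives

$$\mathbb P\Bigl(\sup_{x,x'}|Z|>C\varrho(\log^{3/2}n+a)\Bigr)\leqslant4\exp(-a^2)\qquad(a>0).$$

For $|t|\leqslant1$, we have

$$|\kappa-\mathrm it|\leqslant\sigma/2,\qquad|\kappa|\leqslant2/\sigma,\qquad|\sigma\,\partial_\sigma\kappa|\leqslant2.$$

Thus the range of $\tau$ splits into at most $CN^4$ intervals, on each of which every $\kappa(\tau/\sqrt{w_e},t)$ varies by at most $N^{-2}$, uniformly in $t$. On each interval, $Z$ varies by at most $1/N$.

Take a union bound over these intervals, with $a$ a large multiple of $\sqrt{\log n}$. Conditioning on success in Step 3 at most doubles the probability of failure. So, with probability at least $1-1/n$, every round has error at most $C\sqrt{D/N}\log^{3/2}n$. Summing these errors as in Theorem 3.1 gives a $c\varepsilon^{m/2}$-approximation. The proofs of Theorems 4.1 and 4.2 then apply. □

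We end with the limits of these results. Exact preservation of $\rho(\mathcal A)$ uses a minimax vector, so they do not by themselves give a faster way to compute $\rho(\mathcal A)$. With any other positive $u$, such as an iterate of the power method, the Collatz bounds $\min_i\lambda_i$ and $\max_i\lambda_i$ are preserved instead. The relative estimate is proved on $P_n$, and for general real or complex vectors only the additive estimate is proved. We have not tracked how the constants depend on $m$, and we do not know whether the factor $\log^3n$ can be removed in polynomial time.

## REFERENCES

1. Qi L. Eigenvalues of a real supersymmetric tensor. *Journal of Symbolic Computation* 2005; **40**:1302–1324.
2. Lim L-H. Singular values and eigenvalues of tensors: a variational approach. *Proceedings of IEEE CAMSAP*, 2005; 129–132.
3. Chang KC, Pearson K, Zhang T. Perron–Frobenius theorem for nonnegative tensors. *Communications in Mathematical Sciences* 2008; **6**:507–520.
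4. Friedland S, Gaubert S, Han L. Perron–Frobenius theorem for nonnegative multilinear forms and extensions. *Linear Algebra and its Applications* 2013; **438**:738–749.
5. Zhou G, Qi L, Wu S-Y. On the largest eigenvalue of a symmetric nonnegative tensor. *Numerical Linear Algebra with Applications* 2013; **20**:913–928.
6. Friedland S, Gaubert S. Complexity of geometric programming in the Turing model and application to nonnegative tensors. arXiv:2301.10637.
7. Batson J, Spielman DA, Srivastava N. Twice-Ramanujan sparsifiers. *SIAM Review* 2014; **56**:315–334.
8. Jambulapati A, Reis V, Tian K. Linear-sized sparsifiers via near-linear time discrepancy theory. *Proceedings of SODA*, 2024.
9. Lau LC, Wang R, Zhou H. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.
10. Nguyen NH, Drineas P, Tran TD. Tensor sparsification via a bound on the spectral norm of random tensors. arXiv:1005.4732.
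11. Xia D, Yuan M. Effective tensor sketching via sparsification. arXiv:1710.11298.
12. Soma T, Yoshida Y. Spectral sparsification of hypergraphs. arXiv:1807.04974.
13. Bansal N, Svensson O, Trevisan L. New notions and constructions of sparsification for graphs and hypergraphs. arXiv:1905.01495.
14. Liu C, Zhang Y. Rank-independent spectral hypergraph sparsification via global-dictionary chaining. arXiv:2607.09074.
15. Reis V, Rothvoss T. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.
16. Basu A, Kothari PK, Meka R, Tudose S. Optimal sparsifiers for abelian Cayley graphs. arXiv:2607.08261.
17. Kober H. On the arithmetic and geometric means and on Hölder's inequality. *Proceedings of the American Mathematical Society* 1958; **9**:452–459.
18. Prékopa A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 1973; **34**:335–343.
19. Reis V, Rothvoss T. Vector balancing in Lebesgue spaces. arXiv:2007.05634.
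20. Milman VD, Pajor A. Entropy and asymptotic geometry of non-symmetric convex bodies. *Advances in Mathematics* 2000; **152**:314–335.
21. Koutis I. Simple parallel and distributed algorithms for spectral graph sparsification. *Proceedings of SPAA*, 2014.
22. Cohen MB, Musco C, Pachocki J. Online row sampling. *Proceedings of APPROX/RANDOM*, 2016.
23. Azaïs J-M, Wschebor M. *Level Sets and Extrema of Random Processes and Fields*. Wiley: Hoboken, 2009.
24. Maz'ya V. *Sobolev Spaces*. Springer: Berlin, 1985.
25. Qi L. H$^+$-eigenvalues of Laplacian and signless Laplacian tensors. *Communications in Mathematical Sciences* 2014; **12**:1045–1064.
26. Lovett S, Meka R. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 2015; **44**:1573–1582.
27. Rudelson M, Vershynin R. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics* 2008; **61**:1025–1045.
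28. Ledoux M, Talagrand M. *Probability in Banach Spaces*. Springer: Berlin, 1991.
29. Vershynin R. *High-Dimensional Probability*. Cambridge University Press: Cambridge, 2018.
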